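\documentclass[a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\N}{\hat{\mathcal N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\GV}{\mathrm{GV}_q}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

\begin{document}

\title{Large Deviations of the Cumulative Weight Enumerators\\
of Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The threshold theorem of Fan, Ling, Liu, Shen and Xing for the number of
codewords of weight at most $\delta n$ in a uniformly random $q$-ary linear
code of length $n$ and rate $r$ is sharpened to a large deviation theorem.
For fixed $q$, $0<r<1$ and $0<\delta<1-1/q$, and for every $t\ge0$ below the
largest possible growth rate, this number is shown to reach $q^{tn}$ with
probability $q^{-(I(t)+o(1))n^2}$, where $I(t)$ is the value of an explicit
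minimization in two variables. When $I(t)>0$, almost every code with such an
excess has a subcode of small support which accounts for it.
For rates above the Gilbert-Varshamov bound, a deficit by any constant factor
is shown to have probability $q^{-\Omega(n^2)}$, provided that
$\lfloor\delta n\rfloor$ is even when $q=2$.
\end{abstract}

\section{Introduction}

Let $F$ be a finite field with $q$ elements. A linear code $L$ of length $n$
is a subspace of $F^n$. Its {\em rate} is $\frac{\dim L}{n}$, and its
{\em relative distance} $\Delta(L)$ is the least Hamming weight of a non-zero
codeword divided by~$n$. By the work of Gilbert \cite{Gil} and Varshamov
\cite{V}, long codes with relative distance greater than $\delta$ exist at
every rate below a number $r_\delta$, the {\em GV-bound}. Pierce \cite{P}
showed that a typical linear code does no better; see also \cite{BF}.

Fan, Ling, Liu, Shen and Xing \cite{FLLSX} placed these facts in a wider
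setting. They considered the {\em cumulative weight enumerator} $\N(L)$, the
number of non-zero codewords of weight at most $\delta n$. For a uniformly
random linear code $L_r$ of rate $r$ and for $0\le t<r$, their Theorem 3.1
states that $\Pr\big(\N(L_r)\ge q^{tn}\big)$ tends to $1$ if $t<r-r_\delta$
and to $0$ otherwise, with an error $q^{-\Omega(n)}$ when $t\ne r-r_\delta$.
The proof uses two moments, and it leaves open how small the two tails
really are.

Much has been learned since. Hao, Huang, Livshyts and Tikhomirov \cite{HHLT}
determined the distribution function of the minimum distance up to an
additive error $e^{-\Omega(\sqrt n)}$. They deduced a gain of order $\sqrt n$
in the finite-length Gilbert-Varshamov bound for linear codes, which Yuan and
Zhu \cite{YZ} and, for $q=2$, Saglam \cite{Sag} raised to order $n$.
Above the GV-bound, Doron, Leonov, Mosheiff, Navas, Resch and Ribeiro
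\cite{DLM} proved that with probability $1-q^{-\Omega(n)}$ all Hamming balls
of radius $\delta n$ contain nearly their expected number of codewords. For a
family $\mathcal B$ of large Fourier-concentrated sets their failure
probability is $q^{-\Omega(n)}+|\mathcal B|q^{-\Omega(n^2)}$.
Closest to our subject are the results on the number of codewords of a given
weight in a random binary linear code. Linial and Mosheiff \cite{LM} found
its moments of order $o(n/\log n)$, and Samorodnitsky \cite{Sam} extended
their estimates to linear order. Such moments bound upper tails through
Markov's inequality. However, an exponent obtained in that way is convex
in~$t$, and the true exponent need not be (Remark 3.1). As far as we know,
the true exponent has not been determined before for any~$q$.

In this paper we determine it for all fixed $q$, $0<r<1$ and
$0<\delta<1-1/q$. For every $t\ge0$ below the largest possible growth rate we
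prove that
$$
 \Pr\big(\N(L_r)\ge q^{tn}\big)=q^{-I(t)n^2+O(n^{3/2}\sqrt{\log n})}.
$$
Here $I(t)$ is the least cost of producing the required codewords inside a
subcode of dimension $sn$ supported on $bn$ coordinates. When $I(t)>0$ we
also show that almost all the codes in question do contain such a subcode.
Thus the upper tail is governed by the generalized Hamming weights of Wei
\cite{Wei}. This is an analogue of the localization of upper tails studied
for random graphs and random sets of integers by Harel, Mousset and Samotij
\cite{HMS}.

For the lower tail we assume $r>r_\delta$ and, if $q=2$, that
$\lfloor\delta n\rfloor$ is even. We prove that $\N(L_r)$ falls short of its
mean by a constant factor only with probability $q^{-\Omega(n^2)}$. It
follows, without the parity condition, that only a fraction
$q^{-\Omega(n^2)}$ of the linear codes of rate $r$ have relative distance
greater than $\delta$. We do not determine the best constant for this tail.

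Section 2 fixes the notation and introduces the function $I$. The upper tail
is treated in Section 3 and the lower tail in Section 4. Section 5 concludes.

\section{The GV-bound and the rate function}

We use the following parameters in all sections:
\begin{equation}\label{par}
 \delta_0=1-q^{-1},\quad \delta\in(0,\delta_0),\quad
 d=\lfloor\delta n\rfloor;\qquad r\in(0,1),\quad k=\lfloor rn\rfloor.
\end{equation}
The numbers $q,\delta,r$ are fixed, $n$ is large, and implied constants may
depend on $q,\delta,r$. We write $\exp_q(x)=q^x$ and $x^+=\max\{x,0\}$.
The code $L_r$ is uniformly distributed over the $k$-dimensional subspaces
of $F^n$. A word $\mathbf c$ is called {\em light} if its Hamming weight
$w_H(\mathbf c)$ is at most $d$, so $\N(L)$ counts the non-zero light words
of $L$. The {\em support} of a code is the set of coordinates at which some
codeword is non-zero. The GV-bound is $r_\delta=\GV(\delta)$, where
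$$
 \GV(x)=1-H_q(x),\qquad H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x).
$$

Since $\prod_{i\ge1}(1-q^{-i})>\frac14$, the number $\gb mj$ of
$j$-dimensional subspaces of $F^m$ satisfies
\begin{equation}\label{gauss}
 q^{j(m-j)}\le\gb mj\le4q^{j(m-j)}.
\end{equation}
For the same reason a uniformly random matrix has full rank with probability
greater than $\frac14$. Given full rank, its row space and its kernel are
uniformly distributed. So in upper bounds on probabilities we may describe
$L_r$ by a uniformly random generator matrix or parity check matrix, at the
price of a factor~$4$.

Put $b_0=\delta/\delta_0$ and define
$$
 v(b)=\begin{cases}0,&0\le b\le b_0;\\
 b\cdot\GV(\delta/b),&b_0\le b\le1.\end{cases}
$$
For $b\in[b_0,1]$ let $z_b=\frac{\delta}{(q-1)(b-\delta)}$ and
$\theta_b=\frac{1+(q-1)z_b}{q}$. Then $\delta/q\le z_b\le1$, with $z_b=1$
only for $b=b_0$, and a direct computation gives
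\begin{equation}\label{tilt}
 q^{-v(b)}=z_b^{-\delta}\theta_b^{\,b},\qquad v'(b)=1+\log_q(1-\delta/b).
\end{equation}
Hence $v$ is convex and continuously differentiable on $[0,1]$ with
$0\le v'<1$. It increases strictly on $[b_0,1]$, and $v(1)=r_\delta$.
For $0\le m\le n$ the volume $V_q(m,d)=\sum_{i\le d}\binom mi(q-1)^i$
satisfies
\begin{equation}\label{vol}
 q^{m-nv(m/n)-O(\log n)}\le V_q(m,d)\le q^{m-nv(m/n)}.
\end{equation}
The upper bound is trivial for $m\le b_0n$. Otherwise it follows from
(\ref{tilt}) and $V_q(m,d)\le z^{-\delta n}(1+(q-1)z)^m$ with $z=z_{m/n}$.
For the lower bound, take $w=\min\{d,\lfloor\delta_0m\rfloor\}$ in the
standard inequality
\begin{equation}\label{type}\textstyle
 \binom mw(q-1)^w\ge q^{mH_q(w/m)}/(m+1).
\end{equation}

A linear code of dimension $sn$ projects bijectively onto some $sn$
coordinates, and a projection does not increase weights. Therefore
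\begin{equation}\label{most}
 \mbox{a linear code of dimension $sn$ has at most $q^{(s-v(s))n}$
 light words.}
\end{equation}

We can now define the rate function. Let
$$
 \mathcal D=\{(s,b)\mid 0\le s\le r,\ s\le b\le1-r+s\},\qquad
 \Phi(s,b)=s(1-r+s-b),
$$
and let $t_0=(r-r_\delta)^+$ and $t_1=r-v(r)$, so that $t_0<t_1\le r$.
For $0\le t\le t_1$ set
\begin{equation}\label{I}
 I(t)=\min\big\{\Phi(s,b)\ \big|\ (s,b)\in\mathcal D,\ s-v(b)\ge t\big\}.
\end{equation}
The minimum is over a compact set containing $(r,r)$. A point attaining it
is called a {\em minimizer for $t$}. As we shall see, $q^{-\Phi(s,b)n^2}$ is
roughly the probability that $L_r$ has a subcode of dimension $sn$ on $bn$
given coordinates, and such a subcode has on average about $q^{(s-v(b))n}$
non-zero light words.

\medskip{\bf Lemma 2.1.}~{\it
{\rm(i)} The function $I$ is non-decreasing, vanishes exactly on $[0,t_0]$,
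and is Lipschitz on $[0,t']$ for each $t'<t_1$.

{\rm(ii)} If $t_0<t<t_1$, every minimizer for $t$ has $s-v(b)=t$ and $b>b_0$.

{\rm(iii)} If $r>r_\delta$ and $t>t_0$ is close enough to $t_0$, then
$I(t)=r(1-b)$, where $b\in(b_0,1)$ solves $v(b)=r-t$.}

\medskip{\bf Proof.}~(i) Monotonicity is clear. On $\mathcal D$ the function
$\Phi$ is non-negative and vanishes exactly on the sides $s=0$ and
$b=1-r+s$. On the first side the maximum of $s-v(b)$ is $0$. On the second,
since $v'<1$,
\begin{equation}\label{side}
 s-v(1-r+s)\le r-r_\delta,\quad\mbox{with equality if and only if }s=r.
\end{equation}
This identifies the zeros of $I$. Next let $t<t+x\le t_1$, and move a
minimizer for $t$ a fraction $\frac{x}{t_1-t}$ of the way to $(r,r)$. As
$\mathcal D$ is convex and $s-v(b)$ is concave, the new point is feasible
for $t+x$. Thus $I(t+x)-I(t)=O\big(\frac{x}{t_1-t}\big)$.

(ii) Since $I(t)>0$, a minimizer has $s>0$ and $b<1-r+s$. If $s-v(b)>t$, a
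small increase of $b$ would lower $\Phi$. So the minimizer lies on the curve
$s=t+v(b)$, along which
\begin{equation}\label{der}\textstyle
 \frac{\mathrm d\Phi}{\mathrm db}=v'(b)(1-r+s-b)-s\big(1-v'(b)\big).
\end{equation}
If $s<r$, we can increase $b$ slightly along the curve without leaving
$\mathcal D$, so (\ref{der}) must be non-negative. If $b\le b_0$, then
$s=t<r$ and (\ref{der}) equals $-t<0$, a contradiction.

(iii) As $t$ decreases to $t_0>0$, the minimizers tend to $(r,1)$ by (i) and
(\ref{side}). Near that point (\ref{der}) is negative, which forces
$s=r$.\qed

\section{The upper tail}

With the notation of (\ref{par}) and (\ref{I}), our main result reads as
follows.

\medskip{\bf Theorem 3.1.}~{\it
For $0\le t<t_1$ we have
$$
 \Pr\big(\N(L_r)\ge q^{tn}\big)
 =\exp_q\Big(-I(t)\,n^2+O\big(n^{3/2}\sqrt{\log n}\,\big)\Big),
$$
uniformly for $t\in[0,t']$, for any fixed $t'<t_1$.
For $t\ge t_1$ the probability is~$0$.}

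\medskip{\bf Proof.}~The last assertion follows from (\ref{most}), because
$s-v(s)$ is increasing and the zero word is light.

We begin with the lower bound. Let $(s,b)$ be a minimizer for $t+n^{-1/2}$,
and put $j=\lfloor sk/r\rfloor$ and $m=j+\lfloor(b-s)(n-k)/(1-r)\rfloor$.
Then $j=sn+O(1)$, $m=bn+O(1)$, $1\le j\le k$ and $0\le m-j\le n-k$. Let $W$
be the space of words supported on the first $m$ coordinates.
By (\ref{gauss}),
$$
 \Pr\big(\dim(L_r\cap W)=j\big)
 =q^{(m-j)(k-j)}\frac{\gb mj\gb{n-m}{k-j}}{\gb nk}
 \ge\tfrac14q^{-j(n-k+j-m)},
$$
which is $\exp_q(-\Phi(s,b)n^2+O(n))$. Given this event, $L_r\cap W$ is a
uniformly random $j$-dimensional subspace of $W$. By (\ref{vol}) the
conditional mean of $\N(L_r\cap W)$ is
$$\textstyle
 \big(V_q(m,d)-1\big)\frac{q^j-1}{q^m-1}\ge q^{(s-v(b))n-O(\log n)}\ge2q^{tn}.
$$
This variable never exceeds $q^n$, so it is at least $q^{tn}$ with
conditional probability at least $q^{-n}$. Since
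$\Phi(s,b)=I(t)+O(n^{-1/2})$ by Lemma 2.1(i), the lower bound follows.

The upper bound takes four steps. Let $G$ be a uniformly random $k\times n$
matrix with columns $\mathbf g_1,\dots,\mathbf g_n$, and set
$$
 S=\{\mathbf x\in F^k\mid \mathbf xG\mbox{ is light}\},\qquad
 h=\big\lceil\sqrt{n\ln n}\,\big\rceil.
$$
For a subspace $U$ of $F^k$, call a subspace $U'$ of $U$ {\em thin} if
$\dim U'\le\dim U-h$. Call $U$ {\em spread} if
$|S\cap U'|\le n^{-3}|S\cap U|$ for all its thin subspaces $U'$.

The first step is a descent of the kind used for spread families of sets,
cf.~\cite{ALWZ}.

\medskip{\bf Lemma 3.1.}~{\it
Every subspace $U_0$ of $F^k$ contains a spread subspace $U$ with
$|S\cap U|\ge e^{-3h}|S\cap U_0|$.}

\medskip{\bf Proof.}~As long as the current subspace is not spread, replace
it by a thin subspace which violates the definition. This happens at most
$n/h$ times, and the total loss is a factor of at most
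$n^{3n/h}\le e^{3h}$.\qed

\medskip The second step measures the price of a column which vanishes on
too many messages.

\medskip{\bf Lemma 3.2.}~{\it
Let $U\subseteq F^k$ be a subspace of dimension $j>h$, and let $\mu$ be a
probability measure on $U$ giving mass at most $1/n$ to each thin subspace.
For $\mathbf g$ uniform in $F^k$, define $a\in[0,1]$ by
$q^{-a}=\max\{q^{-1},\mu(\mathbf g^\perp)\}$, where
$\mathbf g^\perp=\{\mathbf x\in U\mid\mathbf x\cdot\mathbf g=0\}$. Then
$\E\big(q^{(j-h)(1-a)}\big)\le e^q$.}

\medskip{\bf Proof.}~Put $M=j-h$ and draw $\mathbf x_1,\dots,\mathbf x_M$
independently from $\mu$. The span of $\mathbf x_1,\dots,\mathbf x_{i-1}$ is
thin, so it contains $\mathbf x_i$ with conditional probability at most
$1/n$. Computing in two ways the probability that $\mathbf g$ is orthogonal
to all the $\mathbf x_i$, we get
$$\textstyle
 \E\big(\mu(\mathbf g^\perp)^M\big)
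 =\E\big(q^{-\dim\langle\mathbf x_1,\dots,\mathbf x_M\rangle}\big)
 \le q^{-M}\big(1+\frac{q-1}n\big)^M\le q^{-M}e^{q-1}.
$$
As $q^{M(1-a)}\le1+q^M\mu(\mathbf g^\perp)^M$, the expectation in the lemma
is at most $1+e^{q-1}\le e^q$.\qed

\medskip In the third step we expose the columns one at a time and follow a
Chernoff bound, discarding a few thin subspaces so that Lemma 3.2 always
applies. For $0<y\le1$ let $\varphi_y(a)=y+(1-y)q^{-a}$. The function
$\ln\varphi_y$ is convex, strictly so if $y<1$, and $\varphi_y(0)=1$. Given
$z\in[\delta/q,1]$, define $\theta$, $z'$ and $\gamma$ by
\begin{equation}\label{gamma}
 \theta=\varphi_z(1)=\tfrac{1+(q-1)z}{q},\qquad
 \varphi_{z'}(\tfrac12)=\sqrt\theta,\qquad
 \gamma=\min\Big\{\frac{z'}z,\ \frac{\theta}{\varphi_z(1/2)^2}\Big\}.
\end{equation}
Convexity gives $\varphi_z(\frac12)\le\sqrt\theta\le1$, and
$\varphi_y(\frac12)$ increases with $y$. Hence $z\le z'\le1$ and
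$\gamma\ge1$. Moreover $\gamma$ is continuous in $z$, and $\gamma>1$ if
$z<1$. This strict inequality will be needed only for Theorem 3.2.

\medskip{\bf Lemma 3.3.}~{\it
Fix $z\in[\delta/q,1]$ and a subspace $U\subseteq F^k$ of dimension $j>h$.
To each $G$ one can attach a number $A\in[0,n]$, a set
$J\subseteq\{1,\dots,n\}$ and a set $T\subseteq U$ such that:

{\rm(i)} $U\setminus T$ is covered by at most $n^3/2$ thin subspaces;

{\rm(ii)} if $u(\mathbf x)$ is the number of non-zero coordinates of
$\mathbf xG$ outside $J$, then
$$
 \gamma^{(|J|-A)^+}\sum_{\mathbf x\in T}
 z^{w_H(\mathbf xG)}\gamma^{u(\mathbf x)}\le q^j\theta^A;
$$

{\rm(iii)} $\E\big(q^{(j-h)(n-A)}\big)\le e^{qn}$.}

\medskip{\bf Proof.}~We maintain a measure $\omega$ on $U$, initially the
counting measure. Round~$i$, for $i=1,\dots,n$, has three parts.

\begin{itemize}
\item While some thin subspace $U'$ has $\omega(U')>\omega(U)/n$, delete the
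first such $U'$ in a fixed order, that is, set $\omega=0$ on it.
\item Let $a_i$ be the number $a$ of Lemma 3.2 for $\mu=\omega/\omega(U)$ and
$\mathbf g=\mathbf g_i$. If $\omega(U)=0$, let $a_i=1$.
\item If $a_i\ge\frac12$, put $i$ into $J$ and let $y=z$; otherwise let
$y=z'$. Multiply $\omega(\mathbf x)$ by $y$ for every $\mathbf x$ with
$\mathbf x\cdot\mathbf g_i\ne0$.
\end{itemize}
At the end let $T$ be the set where $\omega>0$, and let $A=\sum_ia_i$.

The mass $\omega(U)$ starts below $q^n$ and never increases. Each deletion
multiplies it by at most $1-1/n$, and it is at least $z^n$ as long as it is
positive. So there are at most $1+n^2\ln(q/z)\le n^3/2$ deletions, which
gives (i).

The last part of round $i$ multiplies the mass by at most $\varphi_y(a_i)$.
By convexity and (\ref{gamma}),
\begin{align*}
 \varphi_{z'}(a)&\le\varphi_{z'}(\tfrac12)^{2a}=\theta^a
  &&(0\le a\le\tfrac12),\\
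 \varphi_z(a)&\le\varphi_z(\tfrac12)^{2(1-a)}\theta^{2a-1}
  \le\theta^a\gamma^{-(1-a)}&&(\tfrac12\le a\le1).
\end{align*}
Since $\sum_{i\in J}(1-a_i)\ge(|J|-A)^+$, the final mass is at most
$q^j\theta^A\gamma^{-(|J|-A)^+}$. The final mass of a point $\mathbf x\in T$
is $z^{w_H(\mathbf xG)}(z'/z)^{u(\mathbf x)}$, and (ii) follows.

The measure $\mu$ of round $i$ depends only on
$\mathbf g_1,\dots,\mathbf g_{i-1}$ and satisfies the hypothesis of
Lemma 3.2. Applying that lemma conditionally in each round gives (iii).\qed

\medskip The fourth step is a union bound over $U$. Let $\tau>t_0+h/n$. Call
a subspace $U\subseteq F^k$ of dimension $j=sn$ {\em admissible} if
$s-v(s)\ge\tau$. In that case $j>h$, and by (\ref{side}) we have
$v(s)\le s-\tau<v(1-r+s)$. So there is a unique $b\in[b_0,1]$ with
$v(b)=s-\tau$, and it satisfies $s\le b<1-r+s$. In particular
\begin{equation}\label{sb}
 (s,b)\in\mathcal D,\qquad s-v(b)=\tau,\qquad \Phi(s,b)\ge I(\tau).
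\end{equation}
To each admissible $U$ we apply Lemma 3.3 with $z=z_b$, a choice which does
not depend on $G$. The symbols $s,b,\theta,\gamma,A,J,T,u$ below refer to
this application.

\medskip{\bf Lemma 3.4.}~{\it
{\rm(i)} For every real $y$, the probability that some admissible $U$ has
$\Phi(s,A/n)\ge y$ is at most $\exp_q(-yn^2+O(hn))$.

{\rm(ii)} Suppose that $G$ has rank $k$, that $U$ is spread and that
$|S\cap U|>2q^{\tau n}$. Then $U$ is admissible, the set $X=S\cap T$ has more
than $q^{\tau n}$ elements, and
\begin{equation}\label{key}
 1\le\gamma^{(|J|-A)^+}\cdot\frac1{|X|}\sum_{\mathbf x\in X}
 \gamma^{u(\mathbf x)}<\theta^{A-bn}.
\end{equation}
In particular $A<bn$ and $\Phi(s,A/n)\ge\Phi(s,b)\ge I(\tau)$.}

\medskip{\bf Proof.}~(i) We have
$$
 n^2\Phi(s,A/n)=j(n-A)-j(rn-j)\le(j-h)(n-A)+hn-j(k-j).
$$
By Lemma 3.3(iii) and (\ref{gauss}), the sum of
$\E\big(q^{n^2\Phi(s,A/n)}\big)$ over all admissible $U$ is at most
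$4ne^{qn}q^{hn}$. Now apply Markov's inequality.

(ii) Admissibility follows from (\ref{most}). Since $U$ is spread,
Lemma 3.3(i) gives the first inequality in
$$
 |X|\ge\tfrac12|S\cap U|>q^{\tau n}=q^jz^{-\delta n}\theta^{bn},
$$
and the equality comes from (\ref{tilt}) and (\ref{sb}). For $\mathbf x\in X$
we have $z^{w_H(\mathbf xG)}\ge z^{\delta n}$, so Lemma 3.3(ii) yields
(\ref{key}). As $\theta\le1$, this forces $A<bn$.\qed

\medskip We are ready to finish the proof of Theorem 3.1. Take
$\tau=t-5h/n$. If $\tau\le t_0+h/n$, then $I(t)n^2=O(hn)$ by Lemma 2.1(i),
and the upper bound is trivial. Otherwise, suppose that $G$ has rank $k$ and
$|S|\ge q^{tn}$. Since $q^{5h}>2e^{3h}$, Lemma 3.1 provides a spread $U$ with
$|S\cap U|>2q^{\tau n}$. The two parts of Lemma 3.4 now give
$$
 \Pr\big(\N(L_r)\ge q^{tn}\big)\le4\exp_q\big(-I(\tau)n^2+O(hn)\big),
$$
and $I(\tau)=I(t)-O(h/n)$ by Lemma 2.1(i).\qed

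\medskip The uniformity in $t$ allows us to approach the threshold.
Lemma 2.1(iii) and the value of $v'(1)$ in (\ref{tilt}) give the following.

\medskip{\bf Corollary 3.1.}~{\it
Assume that $r>r_\delta$, that $x_n/n\to0$ and that
$x_n/\sqrt{n\log n}\to\infty$. Then
$$
 \Pr\big(\N(L_r)\ge q^{(r-r_\delta)n+x_n}\big)
 =\exp_q\Big(-\frac{r+o(1)}{1+\log_q(1-\delta)}\,n\,x_n\Big).
$$}

{\bf Remark 3.1.}~Just above a positive threshold the minimizer has $s=r$, so
the cheapest way to gain light words is to let the whole code vanish on a few
coordinates. Further from the threshold a small subcode may be cheaper.
For example, let $q=2$, $\delta=0.11$ and $r=0.52$. Then $0<t_0<0.02$, and
the right derivative of $I$ at $t_0$ is $r/v'(1)>0.62$. If $I$ were convex we
would have $I(0.1)>0.049$. But the point $(s,b)=(0.1,\,0.22)$ shows that
$I(0.1)\le0.036$. So $I$ is not convex here. Markov's inequality applied to
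any moment of $\N(L_r)$ gives an exponent affine in $t$, and hence cannot
yield Theorem~3.1.

\medskip We next show that the subcodes used for the lower bound are the
actual cause of the excess.

\medskip{\bf Theorem 3.2.}~{\it
Let $t_0<t<t_1$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$
and conditionally on $\N(L_r)\ge q^{tn}$, the following holds with
probability at least $1-q^{-cn^2}$. For some minimizer $(s^*,b^*)$ for $t$,
the code $L_r$ has a subcode with dimension at least $(s^*-\varepsilon)n$,
with support of size at most $(b^*+\varepsilon)n$, and with at least
$q^{(t-\varepsilon)n}$ light words.}

\medskip The proof iterates the following lemma.

\medskip{\bf Lemma 3.5.}~{\it
Let $t_0<t<t_1$. For every $\varepsilon>0$ there is
$\eta=\eta(\varepsilon)\in(0,\varepsilon]$ such that, for large $n$, the
following fails with probability at most $q^{-(I(t)+\eta)n^2}$. For every
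subcode $L'$ of $L_r$ with at least $q^{(t-\eta)n}$ light words, there are a
minimizer $(s^*,b^*)$ for $t$ and a subcode $L''\subseteq L'$ such that
$\dim L'\ge(s^*-\varepsilon)n$, the support of $L''$ has size at most
$(b^*+\varepsilon)n$, and $L''$ has at least $q^{(t-\varepsilon)n}$ light
words.}

\medskip{\bf Proof.}~Let $\eta$ be small and take $\tau=t-2\eta>t_0$. In this
proof implied constants may depend on $t$ but not on $\eta$, and $n$ is large
in terms of $\eta$. By Lemma 3.4(i) it suffices to consider a matrix $G$ of
rank $k$ for which all admissible subspaces satisfy
$\Phi(s,A/n)<I(t)+2\eta$. Write $L'=U_0G$. By Lemma 3.1 there is a spread
$U\subseteq U_0$ with $|S\cap U|>2q^{\tau n}$, and by Lemma 3.4(ii),
\begin{equation}\label{tight}
 I(t-2\eta)\le\Phi(s,b)\le\Phi(s,A/n)<I(t)+2\eta.
\end{equation}
As $\eta\to0$, every limit of points $(s,b)$ satisfying (\ref{sb}) and
(\ref{tight}) is a minimizer for $t$. By compactness, for small $\eta$ both
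coordinates of $(s,b)$ are within $\varepsilon/2$ of those of a minimizer
$(s^*,b^*)$. In particular $\dim L'\ge sn\ge(s^*-\varepsilon)n$. In the same
way Lemma 2.1(ii) shows that $b$ stays away from $b_0$, so that
$\gamma\ge\gamma_0$ for a constant $\gamma_0>1$ independent of $\eta$.

By (\ref{tight}) and Lemma 2.1(i) we have $s(b-A/n)=O(\eta)$. Since
$s\ge\tau$ and $\theta\ge1/q$, the right side of (\ref{key}) is
$q^{O(\eta n)}$. Both factors in the middle of (\ref{key}) are at least $1$,
so both are $q^{O(\eta n)}$. Hence, for a constant $C$, we have
$|J|\le(b+C\eta)n$, and $u(\mathbf x)\le C\eta n$ for at least half of the
$\mathbf x\in X$.

There are at most $2^{nH_2(C\eta)}$ sets of at most $C\eta n$ coordinates.
For one of them, say $J'$, at least $\frac12q^{\tau n}2^{-nH_2(C\eta)}$ of the
light words $\mathbf xG$ with $\mathbf x\in X$ are supported in $J\cup J'$.
If $\eta$ is small enough, the words of $L'$ supported in $J\cup J'$ form the
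required subcode $L''$.\qed

\medskip{\bf Proof of Theorem 3.2.}~Let $m=\lceil2/\varepsilon\rceil$,
$\varepsilon_0=\varepsilon/2$ and $\varepsilon_{i+1}=\eta(\varepsilon_i)$.
The conclusions of Lemma 3.5 for $\varepsilon_0,\dots,\varepsilon_{m-1}$ all
hold outside an event of probability at most $mq^{-(I(t)+\varepsilon_m)n^2}$.
By Theorem 3.1 the conditional probability of this event is at most
$q^{-\varepsilon_mn^2/2}$ for large $n$. Outside it, start from $L^{(m)}=L_r$
and, for $i=m-1,\dots,0$, obtain $L^{(i)}\subseteq L^{(i+1)}$ by applying the
lemma with $\varepsilon_i$ to $L^{(i+1)}$. For some $i$ we have
$\dim L^{(i+1)}-\dim L^{(i)}\le n/m\le\varepsilon n/2$, and this $L^{(i)}$
has all three properties.\qed

\section{The lower tail}

In this section we keep the parameters in (\ref{par}) and assume that
$r>r_\delta$. Put $d^*=d-1$ if $q=2$ and $d$ is odd, and $d^*=d$ otherwise.
Let $B\subseteq F^n$ be the Hamming ball of radius $d^*$ about $\mathbf 0$,
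and let
$$
 \lambda=q^{k-n}|B|=\exp_q\big((r-r_\delta)n+O(\log n)\big).
$$
If $d^*=d$, the mean of $\N(L_r)$ is
$(|B|-1)\frac{q^k-1}{q^n-1}=\lambda+O(1)$.

\medskip{\bf Theorem 4.1.}~{\it
There is $\kappa>0$, depending only on $q$ and $\delta$, with the following
property. Assume that $r>r_\delta$, and let
$\zeta=\min\{\kappa,\frac12(r-r_\delta)\}$. Then for each fixed
$\sigma\in(0,\zeta)$,
$$
 \Pr\big(\N(L_r)\le(1-q^{-\sigma n})\lambda\big)
 \le\exp_q\big(-(\zeta-\sigma)^2n^2+O(n\log n)\big).
$$}

Two-sided concentration of this strength is false (Remark 4.1), so we first
remove the terms which can only increase $\N(L_r)$. We find them through the
signs of Krawtchouk polynomials, as is done in linear programming estimates
of distance distributions, cf.~\cite{KL}. Fix a non-trivial additive
character $\chi$ of $F$ and consider the real function
$$
 K(\xi)=\frac1{|B|}\sum_{\mathbf x\in B}\chi(\xi\cdot\mathbf x),
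 \qquad\xi\in F^n.
$$

{\bf Lemma 4.1.}~{\it
There is $\kappa=\kappa(q,\delta)>0$ such that for large $n$ some set
$\Lambda\subseteq F^n$ containing $\mathbf 0$ satisfies:
$|\Lambda|\le q^{r_\delta n}$, $K\ge0$ on $\Lambda$, and
$|K|\le q^{-\kappa n}$ outside~$\Lambda$.}

\medskip{\bf Proof.}~Put $m=n-1$ and $w=d^*$. For $0\le i\le m$ let $P(i)$ be
the coefficient of $Z^w$ in $(1-Z)^i(1+(q-1)Z)^{m-i}$. If $\xi$ has weight
$i+1$, then
$$\textstyle
 \sum_{\mathbf x\in F^n}\chi(\xi\cdot\mathbf x)Z^{w_H(\mathbf x)}
 =(1-Z)^{i+1}(1+(q-1)Z)^{m-i},
$$
and division by $1-Z$ shows that $K(\xi)=P(i)/|B|$. Also
$P(0)=\binom mw(q-1)^w\le|B|$. The Krawtchouk polynomial $P$ satisfies
(cf.~\cite[Ch.~5, \S7]{MS})
$$
 (q-1)(m-i)P(i+1)=\big((q-1)(m-i)+i-qw\big)P(i)-iP(i-1).
$$
Let $\rho=1-\delta/\delta_0$, and let $\alpha>0$ be small in terms of $q$ and
$\delta$. We claim that $P(i+1)\ge\frac\rho2P(i)>0$ for $0\le i\le\alpha n$.
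Indeed, by induction the recurrence gives
$$
 \frac{P(i+1)}{P(i)}\ge1-\frac{qw+2i/\rho}{(q-1)(m-i)}
 \ge\rho-O(\alpha)-o(1)\ge\frac\rho2.
$$
If $q=2$, then $w$ is even, so moreover $P(m-i)=(-1)^wP(i)=P(i)$.

Next let $z=\frac{w}{(q-1)(m-w)}$, which tends to $z_1\in(0,1)$.
By (\ref{type}) we have $P(0)\ge z^{-w}(1+(q-1)z)^m/n$. We apply Cauchy's
estimate on the circle $|Z|=z$, using $|1-Z|\,|1+Z|\le1+z^2$ when $q=2$, and
obtain
$$
 \frac{|P(i)|}{P(0)}\le\begin{cases}
 n\big(\frac{1+z}{1+(q-1)z}\big)^i,&q>2;\\[4pt]
 n\big(\frac{1+z^2}{(1+z)^2}\big)^{\min\{i,m-i\}},&q=2.\end{cases}
$$
Both bases tend to limits less than $1$. Let $\Lambda$ consist of
$\mathbf 0$, the words of weight $i+1$ with $i\le\alpha n$ and, if $q=2$,
also those with $m-i\le\alpha n$. For small $\alpha$ this set has all the
required properties.\qed

\medskip The remaining terms are handled by a moment inequality. It is a
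degree-one Bonami inequality of the type proved for functions of matrices by
Ellis, Kindler and Lifshitz \cite{EKL} and by Evra, Kindler and Lifshitz
\cite[Theorem 1.13]{EvKL}. To get explicit constants we give a direct proof,
which sorts tuples by their linear relations as in \cite{LM}. We use two
theorems of Edmonds \cite{E1,E2}. Consider a finite family of vectors indexed
by $\Omega$, and let $\rk X$ be the rank of the subfamily indexed by
$X\subseteq\Omega$.

\begin{itemize}
\item The family is a union of two independent subfamilies if
$|X|\le2\rk X$ for all $X$.
\item It contains two disjoint bases of its span if
$|\Omega\setminus X|\ge2(\rk\Omega-\rk X)$ for all~$X$.
\end{itemize}

{\bf Lemma 4.2.}~{\it
Let $f:F^n\to\mathbb R$, and let
$\hat f(\mathbf x)=q^{-n}\sum_\xi f(\xi)\chi(-\xi\cdot\mathbf x)$.
Suppose that, for some $\beta>0$ and some positive integer $\ell$,
$$\textstyle
 |f|\le\beta,\qquad|\hat f|\le\beta q^{-\ell},\qquad
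 q^{-n}\sum_\xi f(\xi)^2\le\beta^2q^{-\ell}.
$$
Let $H$ be a uniformly random $\ell\times n$ matrix and
$Y=\sum_{\mathbf y\in F^\ell}f(\mathbf yH)$. Then
$\E(Y^M)\le4(M+1)q^{M^2/4}\beta^M$ for every positive integer $M$.}

\medskip{\bf Proof.}~There are at most $\gb Mp q^{\ell p}\le4q^{M^2/4+\ell p}$
tuples $(\mathbf y_1,\dots,\mathbf y_M)$ of vectors of $F^\ell$ with rank $p$.
So it is enough to show that each of them satisfies
\begin{equation}\label{tuple}\textstyle
 \big|\E\prod_{i=1}^Mf(\mathbf y_iH)\big|\le\beta^Mq^{-\ell p}.
\end{equation}
Choose $D\subseteq\{1,\dots,M\}$ maximizing $|D|-2\rk D$. Let $D'$ be its
complement, let $W$ be the span of the $\mathbf y_i$ with $i\in D$, and put
$a=\dim W$.

Comparing $D$ with its subsets, we see that $D$ indexes a family containing
two disjoint bases of $W$. The images of a basis under $H$ are independent
and uniform in $F^n$. Hence the Cauchy-Schwarz inequality gives
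\begin{equation}\label{dense}\textstyle
 \E\prod_{i\in D}|f(\mathbf y_iH)|\le\beta^{|D|-2a}(\beta^2q^{-\ell})^a
 =\beta^{|D|}q^{-\ell a}.
\end{equation}

Comparing $D$ with its supersets, we see that the images of the
$\mathbf y_i$, $i\in D'$, in $F^\ell/W$ form a union of two independent
families. Enlarging these, we write $D'=D_1\cup D_2$, where each of $D_1,D_2$
indexes a basis of the span of the images. Let
$$\textstyle
 Q=\big\{(c_i)\in F^{D'}\ \big|\ \sum_ic_i\mathbf y_i\in W\big\},\qquad
 \nu=\dim Q=|D'|-(p-a).
$$
The sets $D'\setminus D_1$ and $D'\setminus D_2$ are disjoint and have size
$\nu$, and $Q$ projects bijectively onto the coordinates in either of them.

Now condition on $(\mathbf y_iH)_{i\in D}$, and for $i\in D'$ expand
$f(\mathbf y_iH)=\sum_{\mathbf x_i}\hat f(\mathbf x_i)
\chi(\mathbf y_iH\cdot\mathbf x_i)$. The columns of $H$ remain independent,
each uniform on a coset of $W^\perp$. So a term of the expanded product has
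conditional mean zero unless all $n$ columns of the matrix with rows
$\mathbf x_i$, $i\in D'$, lie in $Q$. The matrices with this property are
freely parametrized by their rows in $D'\setminus D_1$, and also by their
rows in $D'\setminus D_2$. By the Cauchy-Schwarz inequality and Parseval's
identity, the conditional mean of $\prod_{i\in D'}f(\mathbf y_iH)$ therefore
has absolute value at most
$$\textstyle
 (\beta q^{-\ell})^{|D'|-2\nu}
 \big(\sum_{\mathbf x}|\hat f(\mathbf x)|^2\big)^\nu
 \le\beta^{|D'|}q^{-\ell(|D'|-\nu)}=\beta^{|D'|}q^{-\ell(p-a)}.
$$
Together with (\ref{dense}) this proves (\ref{tuple}).\qed

\medskip{\bf Proof of Theorem 4.1.}~Take $\kappa$ and $\Lambda$ from
Lemma 4.1, and let $\ell=n-k$. Let $f=0$ on $\Lambda$ and $f=K$ elsewhere,
and define $H$ and $Y$ as in Lemma 4.2. The function $K-f$ is non-negative
and equals $1$ at $\mathbf 0$. By orthogonality of characters,
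\begin{equation}\label{onesided}
 \frac{|B\cap\ker H|}{\lambda}=\sum_{\mathbf y\in F^\ell}K(\mathbf yH)\ge1+Y.
\end{equation}
Since $\hat K$ is the indicator of $B$ divided by $|B|$, we have
$$\textstyle
 |f|\le q^{-\kappa n},\qquad q^\ell|\hat f|\le\lambda^{-1}+q^{-k}|\Lambda|,
 \qquad q^{\ell-n}\sum_\xi f(\xi)^2\le q^{\ell}/|B|=\lambda^{-1}.
$$
Thus Lemma 4.2 applies with $\beta=\exp_q(-\zeta n+O(\log n))$.
If $\N(\ker H)\le(1-q^{-\sigma n})\lambda$, then (\ref{onesided}) gives
$Y\le\lambda^{-1}-q^{-\sigma n}\le-\frac12q^{-\sigma n}$. By Markov's
inequality, for even $M$ the probability in the theorem is at most
$$
 16(M+1)q^{M^2/4}(2\beta q^{\sigma n})^M.
$$
It remains to choose an even $M=2(\zeta-\sigma)n+O(1)$.\qed

\medskip The event $\Delta(L_r)>\delta$ is the event $\N(L_r)<1$. Letting
$\sigma$ tend to $0$ in Theorem 4.1, we obtain the following, whatever the
parity of $d$.

\medskip{\bf Corollary 4.1.}~{\it
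Assume that $0\le t<r-r_\delta$, and let $\zeta$ be as in Theorem 4.1. Then
$$
 \Pr\big(\Delta(L_r)>\delta\big)\le\Pr\big(\N(L_r)<q^{tn}\big)
 \le\exp_q\big(-(\zeta^2-o(1))n^2\big).
$$}

{\bf Remark 4.1.}~The two tails behave differently near the threshold.
The exponent $I(t)$ tends to $0$ as $t$ decreases to $r-r_\delta$, while the
exponent $\zeta^2$ does not depend on~$t$. With probability about $q^{-k}$ the
code vanishes at the first coordinate, and this multiplies the typical value
of $\N(L_r)$ by $q(1-\delta)+o(1)>1$. So an excess by a constant factor is
only exponentially unlikely. The definition of $d^*$ is needed for a similar
reason. If $q=2$, then with probability about $2^{-k}$ all codewords have
even weight, and for odd $d$ this multiplies the mean of $\N(L_r)$ by
$2\delta+o(1)<1$.

\medskip{\bf Remark 4.2.}~The order $n^2$ in Corollary 4.1 cannot be raised
in general. If $q\ge49$ is a square, there are $\delta$ and $r$ with
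$r_\delta<r<1-\delta-\frac1{\sqrt q-1}$. For infinitely many $n$ the codes of
\cite{TVZ} then make the event $\Delta(L_r)>\delta$ non-empty, and by
(\ref{gauss}) its probability is at least $\frac14q^{-k(n-k)}$. For $q=2$,
finding the exact exponent would decide whether linear codes can
asymptotically exceed the GV-bound.

\section{Conclusion}

We have studied the tails of the cumulative weight enumerator of a random
linear code, for a fixed field, a fixed rate $r$ and a fixed relative radius
$\delta$. The threshold theorem of \cite{FLLSX} bounded them by
$q^{-\Omega(n)}$.

For growth rates $t$ between $(r-r_\delta)^+$ and the largest possible value
$r-v(r)$, the upper tail equals $q^{-(I(t)+o(1))n^2}$ with $I(t)>0$ given by
(\ref{I}). It is caused by a subcode whose dimension and support are
described by a minimizer in (\ref{I}). For $r>r_\delta$ and
$0\le t<r-r_\delta$, the lower tail is at most $q^{-cn^2}$ with $c>0$
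independent of $t$, and so is the density of the linear codes with relative
distance greater than $\delta$. The best value of $c$ is not determined here.

\end{document}
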